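# Consistency of componentwise classification of functional data by second moments

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Delaigle et al. (2012) classify a random function using its values at $r$ points chosen by cross-validation. Their main theorem asserts that the cross-validation error is uniformly consistent and that the chosen points converge. We give a short proof based on variance bounds, with no exponential inequality, truncation or empirical process theory. For the nonparametric Bayes rule we obtain the full theorem under weaker assumptions: the bandwidth need satisfy only $h\to0$ and $nh^r\to\infty$, and $2r+2$ moments of the derivative suffice. For Fisher's discriminants we show that the theorem as printed is false in a degenerate case, and prove it when that case is excluded.

*Some key words:* Cross-validation; Efron–Stein inequality; kernel method; uniform consistency; variable selection.

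## 1. INTRODUCTION

The analysis of point selection for functional data is complicated by the roughness of the criterion being minimized. A leave-one-out error rate is an average of dependent indicators, each discontinuous in the vector $t$ of selected points, and for a kernel classifier the underlying scores fluctuate on the scale of the bandwidth. The conventional remedy has two parts. One shows that the density estimators converge uniformly in their argument and in $t$, using exponential inequalities or entropy bounds like those of Einmahl and Mason (2005). One then proves a uniform law of large numbers for the limiting indicators.

Theorem 1 of Delaigle et al. (2012) states uniform consistency for three classifiers. Those authors prove it for the nonparametric Bayes rule in their Supplementary Material, and describe the other cases as similar. We have not seen that supplement and know of no later proof, so our comparison of methods is with the conventional route just described.

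In this paper we bypass uniform convergence of the density estimators. We need only their average error over the sample curves, and at each $t$ this average has variance $O(n^{-1})$. Chebyshev's inequality therefore controls it at any $o(n)$ values of $t$ simultaneously. Since $t$ has $r$ coordinates and $nh^r\to\infty$, a grid of $o(n)$ points can have spacing $o(h)$, which is fine enough for the kernel. The same use of Chebyshev's inequality deals with the indicators.

The variance bound is modelled on Devroye (1987), who used the Efron–Stein inequality to show that the $L_1$ error of a kernel density estimator has variance $O(n^{-1})$ for every bandwidth. For related stability arguments in cross-validation, see Bousquet and Elisseeff (2002) and Celisse and Mary-Huard (2018). The auxiliary sample we use goes back to Vapnik and Chervonenkis (1971), and comparing the signs of estimated and true scores is standard; see Devroye et al. (1996). Consistency for other point selection criteria is treated by Ferraty et al. (2010) and Berrendero et al. (2016, 2018). The last of these, like our Gaussian argument, relies on uniform convergence of sample moments.

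## 2. MODEL AND METHODOLOGY

### 2.1. *Model*

The setting is that of Delaigle et al. (2012). The sample $\mathcal D$ consists of $n$ independent copies $(X_i,I_i)$ of a pair comprising a random function $X$ on a compact interval $\mathcal I$ and a label in $\{0,1\}$. Label $k$ has probability $p_k>0$ and occurs $n_k$ times. The symbols $\mathrm{pr}_k$ and $E_k$ indicate that $X$ comes from population $k$. For $t=(t_1,\ldots,t_r)$, write $X(t)=(X(t_1),\ldots,X(t_r))^{\mathrm T}$.

We condition throughout on the sequence of labels, and may assume that $n_k/n\to p_k$. Convergence in probability for almost every such sequence implies unconditional convergence in probability.

### 2.2. *Choosing the points and their number*

Write $J(x,\mathcal D\mid t)$ for the label given to a curve $x$ by a classifier that uses only values at $t$, and $\mathcal D_{-i}$ for the sample without its $i$th pair. With $X$ independent of $\mathcal D$, put

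$$
\widehat{\mathrm{err}}(t)=\frac1n\sum_{i=1}^n1\{J(X_i,\mathcal D_{-i}\mid t)\ne I_i\},\qquad
\mathrm{err}(t)=\sum_{k=0}^1\frac{n_k}{n}\,\mathrm{pr}_k\{J(X,\mathcal D\mid t)\ne k\}. \tag{1}
$$

Let $\hat t$ and $t^0$ minimize these two quantities over the set $\mathcal J=\mathcal J_r(c)$ specified in §2.3, and call the respective minima $T_r$ and $m_r$.

Given $r_0\ge1$ and a proportion $\rho$, the selected dimension $\hat p$ is the first $r\le r_0$ at which $\hat g_r\ge0$, or $r_0$ if there is none. Here either

$$
\hat g_r=T_{r+1}-(1-\rho)T_r\quad\text{or}\quad \hat g_r=\rho T_1-T_r+T_{r+1}. \tag{2}
$$

The error rate $\mathrm{err}^{\mathrm{emp}}$ of the whole procedure is obtained by substituting the selected $\hat p$-vector for $t$ inside the probabilities in (1).

### 2.3. *The three classifiers*

Each classifier chooses label 0 when a score is positive and label 1 when it is negative. The treatment of ties is immaterial. Let $\pi_0,\pi_1>0$ be the priors, and fix $c>0$.

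For the nonparametric Bayes rule, let $f_k(\cdot\mid t)$ be the density of $X(t)$ in population $k$. The set $\mathcal J$ consists of the vectors with $t_1<\cdots<t_r$ in $\mathcal I$ for which both densities are bounded by $c^{-1}$. Let $\kappa(z)$ be the probability density on $\mathbb R^r$ proportional to $K(\|z\|)$, and put $\kappa_h(z)=h^{-r}\kappa(z/h)$. The score at $z=x(t)$ is

$$
\pi_0\hat f_0(z\mid t)-\pi_1\hat f_1(z\mid t),\qquad
\hat f_k(z\mid t)=n_k^{-1}\sum_{j:I_j=k}\kappa_h\{z-X_j(t)\}. \tag{3}
$$

For Fisher's discriminants, $\mathcal J$ consists of the vectors for which the covariance matrix of $X(t)$ has determinant exceeding $c$ in each population. The score is

$$
(z-\hat\mu_1)^{\mathrm T}\hat\Sigma_1^{-1}(z-\hat\mu_1)-(z-\hat\mu_0)^{\mathrm T}\hat\Sigma_0^{-1}(z-\hat\mu_0)+b. \tag{4}
$$

In the quadratic rule, $\hat\mu_k$ and $\hat\Sigma_k$ are the sample mean and covariance of $X(t)$ in class $k$. In the linear rule both matrices are replaced by the pooled, or the overall, sample covariance. We allow $b=\log(\pi_0/\pi_1)$, as in formula (6) of Delaigle et al. (2012), and also the maximum likelihood choice $b=2\log(\pi_0/\pi_1)+\log(\det\hat\Sigma_1/\det\hat\Sigma_0)$.

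## 3. THEORETICAL PROPERTIES

### 3.1. *Results*

The conditions are listed in §3.2 and the proofs are in the Appendix.

**THEOREM 1.** *Fix $r\ge1$. For the nonparametric Bayes rule assume Condition A(a)–(e) and (g). For the linear or quadratic discriminant assume Condition B. Then:*

(i) $\sup_{t\in\mathcal J}|\widehat{\mathrm{err}}(t)-\mathrm{err}(t)|\to0$ *in probability;*

(ii) *if A(f) also holds, $\|\hat t-t^0\|\to0$ in probability.*

The result on choice of dimension follows in a few lines. Define $g_r$ by replacing each $T$ in (2) by the corresponding $m$.

**THEOREM 2.** *Let the assumptions of Theorem 1(i) hold for $r\le r_0+1$. Suppose that, for some $\eta>0$ and all large $n$, $p=\min\{r\le r_0:g_r\ge0\}$ exists and $|g_r|>\eta$ for $r\le p$. Then $\mathrm{pr}(\hat p=p)\to1$ and $\mathrm{err}^{\mathrm{emp}}-m_p\to0$.*

The assumption on $g_r$ is implied by condition (A3), respectively (A5), of Delaigle et al. (2012).

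### 3.2. *Conditions A and B*

We retain the original lettering.

*Condition A:*

(a) $K$ is a symmetric probability density with compact support, and is Hölder continuous with exponent $\alpha\in(0,1]$;

(b) $h=h(n)\to0$ and $nh^r\to\infty$;

(c) $\liminf n_k/n>0$ for both $k$;

(d) $X$ is differentiable and $E_k\sup_{s\in\mathcal I}|X'(s)|^{2r+2}<\infty$ for both $k$;

(e) each map $t\mapsto f_k(\cdot\mid t)$ is uniformly continuous on $\mathcal J$ in the supremum norm;

(f) for each $\epsilon>0$ there is $\eta>0$ such that, for all large $n$, $\mathrm{err}(t)>\mathrm{err}(t^0)+\eta$ whenever $t\in\mathcal J$ and $\|t-t^0\|>\epsilon$;

(g) for both $k$, $\sup_{t\in\mathcal J}\mathrm{pr}_k[\,|\pi_0f_0\{X(t)\mid t\}-\pi_1f_1\{X(t)\mid t\}|\le\epsilon\,]\to0$ as $\epsilon\downarrow0$.

Parts (b) and (d) are weaker than the originals, which ask for polynomial rates and for sufficiently many moments of both $\sup|X|$ and $\sup|X'|$. Part (b) is necessary even for $L_1$ consistency of a single density estimator (Devroye, 1983).

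The original (g) could be read as concerning only one value of $k$. This makes no difference: if $q_k$ is the probability in (g), integration over $[-R,R]^r$ gives

$$
\pi_{1-k}q_{1-k}\le\pi_kq_k+\epsilon(2R)^r+\mathrm{pr}_{1-k}(\sup|X|>R),
$$

and we may let $\epsilon\downarrow0$ and then $R\to\infty$.

*Condition B:*

(a) in each population $X$ is Gaussian with continuous paths;

(b) if $\pi_0=\pi_1$, then at every $t$ in the closure $\bar{\mathcal J}$ the two distributions of $X(t)$ differ in mean, for the linear rule, or in mean or covariance, for the quadratic rule.

Part (a) weakens the original assumption of differentiability. Our Gaussian statement has two hypotheses that the printed one lacks. The first is A(f), which makes precise the premise that $t^0$ is identified and is used only for (ii). Something of this kind is unavoidable, since periodic curves cannot distinguish points a period apart; Remark A3 gives a sufficient condition. The second is B(b), the counterpart of A(g), without which the theorem is false.

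### 3.3. *The need for Condition B(b)*

Take $r=1$, $\mathcal I=[-1,2]$, $c<1$ and $\pi_0=\pi_1$. In population $k$ let $X(s)=\xi+k\sin s$, with $\xi$ standard normal. This process is Gaussian with bounded derivative, $\mathcal J=\mathcal I$, and the linear rule chooses the nearer sample mean.

Let $\bar\xi_k$ be the average of the $\xi_i$ in class $k$, and put $\zeta=|\bar\xi_0|+|\bar\xi_1|$. The decision threshold is within $\zeta$ of $(\sin t)/2$, and the sample means can be wrongly ordered only if $|\sin t|\le\zeta$. Hence, uniformly in $t$,

$$
\mathrm{err}(t)=\Phi(-|\sin t|/2)+O(E\zeta)\le\tfrac12+o(1),
$$

where $\Phi$ is the standard normal distribution function. The limit is uniquely minimized at the interior point $\pi/2$, so even A(f) holds.

With probability tending to one, some $\tau\in\mathcal I$ satisfies $\sin\tau=\bar\xi_0-\bar\xi_1$. At $\tau$ the two sample means coincide. Deleting a curve of class $k$ multiplies its almost surely positive distance from its own class mean by $n_k/(n_k-1)$, and leaves its distance from the other mean unchanged. Every curve is therefore misclassified. Thus $\widehat{\mathrm{err}}(\tau)=1$, and (i) fails. Below-chance behaviour of cross-validated linear rules is a known phenomenon; see Jamalabadi et al. (2016).

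## APPENDIX: PROOFS

### *Preliminaries*

Throughout, $n$ is large and $C$ denotes constants independent of $n$, of points of $\mathcal J$ and of curve indices. Statements about suprema may be read in outer probability.

If $\mathcal G$ is a nonrandom set of $o(n)$ points and $\max_{u\in\mathcal G}\mathrm{var}\,W(u)\le C/n$, Chebyshev's inequality gives

$$
\mathrm{pr}\Big\{\max_{u\in\mathcal G}|W(u)-EW(u)|>\epsilon\Big\}\le\frac{C|\mathcal G|}{n\epsilon^2}\to0. \tag{A1}
$$

We also use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $W$ and the $W^{(j)}$ are square-integrable functions of finitely many independent variables, and $W^{(j)}$ does not depend on the $j$th variable, then

$$
\mathrm{var}\,W\le\sum_jE(W-W^{(j)})^2. \tag{A2}
$$

To form a *grid of mesh $\ell\le1$*, divide $\mathcal I^r$ into $O(\ell^{-r})$ cubes of diameter at most $\ell$, and choose a point of $\mathcal J$ in each cube that meets $\mathcal J$. Let $\mathcal G$ be the set of chosen points, and $t^*$ the one in the cube containing $t$.

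### *Reduction to scores*

For each $n$, let $X_{n+1},\ldots,X_{2n}$ be independent test curves, independent of $\mathcal D$, with labels $I_{n+i}=I_i$. Let $\widetilde{\mathrm{err}}(t)$ be the proportion of them misclassified by the rule trained on $\mathcal D$, so that $E\,\widetilde{\mathrm{err}}(t)=\mathrm{err}(t)$.

Write $D_i(t)$ for the score of $X_i$, computed from $\mathcal D_{-i}$ if $i\le n$ and from $\mathcal D$ if $i>n$. Write $d_i(t)$ for its score when the estimators in (3) or (4) are replaced by their population values. The only curve on which $d_i(t)$ depends is $X_i$.

**LEMMA A1.** *Suppose that*

$$
\gamma(\epsilon)=\sup_{i}\sup_{t\in\mathcal J}\mathrm{pr}\{|d_i(t)|\le\epsilon\}\to0\quad(\epsilon\downarrow0), \tag{A3}
$$

*and that, for some grids with $o(n)$ points,*

$$
\Delta=\sup_{t\in\mathcal J}\frac1n\sum_{i=1}^{2n}|D_i(t)-d_i(t^*)|=o_p(1). \tag{A4}
$$

*Then both $\widehat{\mathrm{err}}(t)$ and $\widetilde{\mathrm{err}}(t)$ equal $\mathrm{err}(t)+o_p(1)$, uniformly on $\mathcal J$.*

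*Proof.* Let $\hat e(u)$ and $\tilde e(u)$ be the proportions of errors in the two samples when the scores $d_i(u)$ are used. They have a common mean $e(u)$. Put $M(u)=n^{-1}\sum_{i\le2n}1\{|d_i(u)|\le\epsilon\}$. Two scores $D$ and $d$ can give different decisions only if $|d|\le\epsilon$ or $|D-d|>\epsilon$. Therefore

$$
|\widehat{\mathrm{err}}(t)-\hat e(t^*)|+|\widetilde{\mathrm{err}}(t)-\tilde e(t^*)|\le M(t^*)+\Delta/\epsilon .
$$

By independence, $\hat e(u)$, $\tilde e(u)$ and $M(u)$ have variances at most $2/n$. So (A1) shows that $\widehat{\mathrm{err}}(t)$ and $\widetilde{\mathrm{err}}(t)$ are within $2\gamma(\epsilon)+o_p(1)$ of $e(t^*)$, uniformly in $t$. Since $\epsilon$ is arbitrary, both equal $e(t^*)+o_p(1)$ uniformly. These variables are bounded, so taking the expectation of $\widetilde{\mathrm{err}}(t)$ gives $\mathrm{err}(t)=e(t^*)+o(1)$ uniformly. ∎

### *Proof of Theorem 1(i) for the nonparametric Bayes rule*

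Here (A3) is A(g), so only (A4) needs proof. Put $\delta=(nh^r)^{-1/(2r)}\to0$ and take a grid of mesh $\delta h$. It has $O\{n(nh^r)^{-1/2}\}=o(n)$ points. By (3) and A(c),

$$
D_i(t)=\sum_{j\ne i}w_{ij}\,\kappa_h\{X_i(t)-X_j(t)\},\qquad |w_{ij}|\le C/n,\qquad\sum_{j\ne i:\,I_j=k}w_{ij}=(-1)^k\pi_k,
$$

where indices run up to $2n$, the weights are nonrandom, and $w_{ij}=0$ for $j>n$.

*Step 1: counting neighbours.* Choose $a\ge1$ such that $\kappa(z)=0$ for $\|z\|>a$. For $u\in\mathcal G$, write $Z_i=X_i(u)$ and define

$$
L_i=a+2\sup|X_i'|,\qquad L_{ij}=\max(L_i,L_j),
$$

$$
B_{ij}=h^{-r}L_{ij}\,1\{\|Z_i-Z_j\|\le hL_{ij}\},\qquad N_i=\frac1n\sum_{j\ne i}B_{ij}.
$$

For distinct $i,j,l$, considering the index with the largest $L$ gives

$$
B_{ij}B_{il}\le h^{-2r}\sum_{m\in\{i,j,l\}}L_m^2\,1\{Z_i,Z_j,Z_l\text{ all lie within }2hL_m\text{ of }Z_m\}.
$$

Given $X_m$, the other two vectors are independent with densities at most $c^{-1}$, so the indicator has conditional mean at most $C(hL_m)^{2r}$. By A(d), $E(B_{ij}B_{il})\le C\max_mEL_m^{2r+2}\le C$. The same argument for two indices gives $EB_{ij}^2\le Ch^{-r}\max_mEL_m^{r+2}\le Ch^{-r}$. Hence

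$$
EN_i^2\le C\{1+(nh^r)^{-1}\}\le C. \tag{A5}
$$

*Step 2: rounding to the grid.* Let $t^*=u$. By the mean value theorem, replacing $u$ by $t$ moves $(Z_i-Z_j)/h$ by at most $\delta(L_{ij}-a)$. If $B_{ij}=0$, then $\kappa$ vanishes at both positions. Otherwise its value changes by at most $C(\delta L_{ij})^\alpha\le C\delta^\alpha L_{ij}$. Thus $|D_i(t)-D_i(u)|\le C\delta^\alpha N_i$, and

$$
\Delta\le C\max_{u\in\mathcal G}W(u),\qquad W(u)=\frac1n\sum_{i=1}^{2n}\{|D_i(u)-d_i(u)|+\delta^\alpha N_i\}.
$$

By (A1), it remains to show that $EW(u)\to0$ and $\mathrm{var}\,W(u)\le C/n$, uniformly in $u$.

*Step 3: the mean.* By (A5), $\delta^\alpha EN_i\to0$. Given $X_i$, the score $D_i(u)$ is a sum of independent terms. Its conditional mean is $\sum_k(-1)^k\pi_k\{\kappa_h*f_k(\cdot\mid u)\}(Z_i)$, and its conditional variance is at most $Cn^{-1}\int\kappa_h^2\le C/(nh^r)\to0$.

To bound the bias, fix $\epsilon>0$. By A(e) and boundedness of $\mathcal J$, there is a finite set of densities, independent of $n$, such that every $f=f_k(\cdot\mid u)$ is uniformly within $\epsilon$ of some member $g$. As $Z_i$ has density at most $c^{-1}$,

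$$
E|(\kappa_h*f-f)(Z_i)|\le2\epsilon+c^{-1}\|\kappa_h*g-g\|_1
\le2\epsilon+c^{-1}\sup_{\|y\|\le ah}\|g(\cdot-y)-g\|_1 .
$$

The last term tends to zero for each of the finitely many $g$, because translation is continuous in $L_1$. Hence $\max_uEW(u)\to0$.

*Step 4: the variance.* Form $W^{(j)}$ from $W=W(u)$ by deleting its $j$th summand, and also the $j$th term of every other $D_i(u)$ and $N_i$, without altering the weights. The result does not depend on $X_j$.

We have $\kappa_h(Z_i-Z_j)\le CB_{ij}$ and $|d_j(u)|\le c^{-1}$. So the deleted summand is at most $C(1+N_j)$, and the $i$th summand changes by at most $CB_{ij}/n$. Since $B_{ij}=B_{ji}$,

$$
|W-W^{(j)}|\le C(1+N_j)/n .
$$

Now (A2) and (A5) give $\mathrm{var}\,W\le C/n$. This proves (A4), and Lemma A1 gives (i). ∎

### *Proof of Theorem 1(i) for Fisher's discriminants*

We use two classical facts. A Gaussian process with continuous paths on a compact interval satisfies $E\sup X^2<\infty$ (Fernique, 1970). Averages of independent copies of a random element of a separable Banach space, with integrable norm, converge almost surely to its mean (Mourier, 1953).

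Put $H_i=1+\sup X_i^2$, which is integrable. The population means and covariances are continuous, and the matrices being inverted are positive definite on the compact set $\bar{\mathcal J}$. Thus $d_i(t)=Q_t\{X_i(t)\}$, where $Q_t$ is a polynomial of degree at most two with coefficients continuous on $\bar{\mathcal J}$.

Inspecting the quadratic, linear and constant terms of (4) in turn shows that $Q_t\equiv0$ requires equal matrices, equal means and equal priors. This is excluded by B(b). Since $X_i(t)$ has a density, $\mathrm{pr}\{d_i(t)=0\}=0$ for every $t\in\bar{\mathcal J}$.

If (A3) failed, then for a curve from one of the populations there would be points $t^{(m)}\to t\in\bar{\mathcal J}$ with $\mathrm{pr}\{|d_i(t^{(m)})|\le1/m\}$ bounded away from zero. Path continuity and Fatou's lemma would give $\mathrm{pr}\{d_i(t)=0\}>0$. Hence (A3) holds.

Apply the strong law to $X(s)$ in $C(\mathcal I)$ and to $X(s)X(s')$ in $C(\mathcal I^2)$. It shows that the first two sample moments in each class converge uniformly. Deleting one curve changes them by at most $Cn^{-1}\max_{i\le n}H_i=o_p(1)$. The coefficients in (4) are uniformly continuous functions of these moments and of the class proportions, near the compact set of population values. Therefore

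$$
\max_i\sup_{t\in\mathcal J}|D_i(t)-d_i(t)|/H_i=o_p(1).
$$

Take a grid of mesh $\ell=n^{-1/(2r)}$, which has $o(n)$ points, and let $\omega_i$ be the modulus of continuity of $d_i$ on $\bar{\mathcal J}$. Then

$$
\Delta\le o_p(1)\,\frac1n\sum_{i=1}^{2n}H_i+\frac1n\sum_{i=1}^{2n}\omega_i(\ell).
$$

Since $\omega_i\le CH_i$, dominated convergence gives $E\omega_i(\ell)\to0$ in each population. This proves (A4), and Lemma A1 gives (i). ∎

### *Proof of Theorem 1(ii)*

As $\widehat{\mathrm{err}}(\hat t)\le\widehat{\mathrm{err}}(t^0)$,

$$
\mathrm{err}(\hat t)-\mathrm{err}(t^0)\le2\sup_{t\in\mathcal J}|\widehat{\mathrm{err}}(t)-\mathrm{err}(t)|=o_p(1).
$$

By A(f), $\mathrm{pr}(\|\hat t-t^0\|>\epsilon)\to0$ for every $\epsilon>0$. ∎

### *Proof of Theorem 2*

Theorem 1(i) gives $T_r=m_r+o_p(1)$ for $r\le r_0+1$. With probability tending to one, $\hat g_r$ and $g_r$ therefore have the same sign for all $r\le p$, and then $\hat p=p$. By Lemma A1, in each dimension $r$ we have $\widetilde{\mathrm{err}}(\hat t)=T_r+o_p(1)$. The test error of the selected classifier is thus $m_p+o_p(1)$. It is bounded and has expectation $\mathrm{err}^{\mathrm{emp}}$, so $\mathrm{err}^{\mathrm{emp}}-m_p\to0$. ∎

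### *Remarks*

*Remark* A1. Let $e_k(u)$ be the error probability, in population $k$, of the rule based on the population score at $u$. Applied to the test curves of class $k$ alone, the proof of Lemma A1 gives

$$
\sup_{t\in\mathcal J}|\mathrm{pr}_k\{J(X,\mathcal D\mid t)\ne k\}-e_k(t^*)|\to0 .
$$

Neither $e_k$ nor the grid depends on the labels. By bounded convergence, Theorem 1 also holds if the probabilities in (1) are averaged over the labels.

*Remark* A2. The kernel regression classifier with common bandwidth $h$ has nonzero weights $w_{ij}=(-1)^{I_j}/n$. Their sum over class $k$ is $(-1)^kp_k+o(1)$, which adds only $o(1)$ to the bias in Step 3. The proof therefore covers this rule, with $\pi_k=p_k$.

*Remark* A3. Under Condition B each $e_k$ is continuous on $\bar{\mathcal J}$, because $d_i$ is continuous and is almost surely nonzero at each point. By Remark A1, $\mathrm{err}$ converges uniformly to $p_0e_0+p_1e_1$. Compactness then gives A(f) whenever this limit has a unique minimizer in $\bar{\mathcal J}$.
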